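\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title[PINNs for FSI with a moving interface]{Physics-Informed Neural Networks for fluid-structure interaction with a moving interface: error estimates and loss of the no-slip condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

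\begin{abstract}
We consider physics-informed neural networks (PINNs) for the Navier--Stokes equations coupled to an undamped elastic body, when the interface moves and is computed by the network. In two and three dimensions, we prove that the generalization error controls the error in the energy norm, under mild bounds on the network and a bi-Lipschitz bound on the computed interface map. No smallness of the interface error is assumed. We then show that the conclusion is false without a bound on the compression of the interface. For every slip length $\lambda>0$ we construct approximations in a periodic channel that converge to a flow with Navier slip of length $\lambda$. Yet their no-slip residual tends to zero uniformly, their momentum residuals tend to zero in $L^2$, and they satisfy all other conditions exactly. If the no-slip residual is integrated over the computed interface, then arbitrary slip occurs, and a sequence of networks with vanishing loss can converge to a nonzero motion although all the data are zero.
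\end{abstract}
\maketitle

\section{Introduction}

In fluid-structure interaction (FSI), the region occupied by the fluid is determined by the displacement of the structure. Much of the analytical theory freezes this region, which leads to the Stokes--Lam\'e and heat-wave systems \cite{AT,ZZ}. For the free boundary problem with an undamped elastic body, regular solutions have been constructed locally in time in \cite{CS,KT,RV}. Weak solutions are known for viscoelastic solids whose energy contains second gradients and penalizes compression \cite{BKS}. Comparison estimates between a rough solution and a regular one are available for rigid bodies \cite{CNM}, for plates \cite{SS}, and for two fluids with surface tension \cite{FH}. In those problems rigidity, bending or surface energy controls the interface. The energy of an elastic body controls its boundary displacement only in $H^{1/2}$.

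Moving interfaces are a main reason to consider mesh-free methods such as PINNs \cite{RPK}, in which a neural network is trained to minimize the residuals of the equations. See \cite{La,ZTVC} for recent applications to FSI, and \cite{ALE} for the convergence of finite elements with a moving interface. The error analysis of PINNs rests on stability estimates that bound the error by the residuals \cite{MM}. Such bounds were obtained for the Navier--Stokes equations in \cite{DJM}, and for two viscous fluids with a moving interface in \cite{ZSXZZ}.

Geredeli, Rahman and Verma \cite{GRV} recently gave the first such analysis of an FSI model. They treat the heat-wave system with a fixed interface, and bound the squared energy error by $C(E_G+E_G^2)$. Here $E_G$ is the generalization error, and $C$ depends on second-order norms of the network. They leave Navier--Stokes fluids to future work.

To our knowledge, no error estimate is available for PINNs when the interface with an elastic body is an unknown. In that case the network chooses the domain of the fluid equations. It also chooses the points at which the transmission conditions are tested. We study the following questions.

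\begin{itemize}
\item[\textbf{[Q1]}] For a Navier--Stokes fluid and an elastic body with a moving interface, does a small generalization error imply a small error in the energy norm, if the computed interface map does not degenerate?
\item[\textbf{[Q2]}] Can the nondegeneracy assumption be dropped, at least if the transmission conditions are enforced uniformly on the whole interface?
\end{itemize}

Theorem~\ref{thm:A} answers \textbf{[Q1]} affirmatively, with the same rate as in \cite{GRV}. The interface map need only be bi-Lipschitz, with an arbitrary constant. The proof is a relative energy argument. We transfer the mismatch between the two interfaces to the elastic equation, so that no change of variables between the two fluid domains is needed in the fluid equations.

Theorem~\ref{thm:B} answers \textbf{[Q2]} negatively. The fluid can adhere to the structure at every point, up to an error that tends to zero uniformly, and still slip in the limit with any prescribed slip length. In our examples the stress balance, the incompressibility, the wall condition and the initial conditions hold exactly. The interface has exactly the right position, and the deformation of the solid is a diffeomorphism. The only hypothesis of Theorem~\ref{thm:A} that fails is the bound on the compression of the interface.

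The mechanism is a tangential surface wave of length $O(1/N)$. Almost all of the interface is covered by stretched material, which moves with the slipping fluid. A fixed fraction of the material is packed into tiny patches, which move the other way. The patches are exponentially small in $N$, so a bounded mean stress suffices to make the fluid follow them too. The construction joins two classical effects. One is the mean flow produced by a travelling surface wave \cite{Ta,Bl}. The other is the effective boundary condition produced by patches of critical capacity \cite{Ph,CM}. Here the wave must create its own patches, and must match both the velocity and the stress of the fluid.

\medskip
\noindent\textbf{Plan of the Paper.} The rest of this section describes the model. Section~2 collects preliminaries. Section~3 introduces the PINN formulation and proves the error estimate. Section~4 constructs the slipping approximations. Section~5 is an appendix on a uniform Korn inequality.

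\subsection{Description of the coupled free boundary problem}
Let $d\in\{2,3\}$ and $\T=\R/2\pi\mathbb Z$. The container $\Omega$ is a smooth bounded domain in $\R^d$ or in $\T^{d-1}\times\R$, and $\Gamma_f=\partial\Omega$. The reference configuration of the structure is a smooth connected open set $\Omega_s\Subset\Omega$, with boundary $\Gamma_s$. The unit normal $\nu$ points out of $\Omega_s$ on $\Gamma_s$ and out of $\Omega$ on $\Gamma_f$. Given the displacement $w(t,y)$, we put
\[
X(t,y)=y+w(t,y),\qquad \Omega_f(t)=\Omega\setminus X(t,\overline{\Omega}_s),\qquad n=\cof(\nabla X)\nu .
\]
The vector $n$ is normal to the deformed interface, and $|n|$ is the ratio of deformed to reference area. It depends only on the tangential derivatives $\nabla_\Gamma X$. With $\D u=\frac12(\nabla u+\nabla u^{T})$ and $\sigma(u,p)=2\D u-pI$, the system for $0<t<T$ is
\begin{equation}\label{fsi}
\left\{
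\begin{aligned}
u_t+(u\cdot\nabla)u-\dv\sigma(u,p)=f_1,\quad \dv u&=0 &&\text{in }\Omega_f(t),\\
w_{tt}-\Delta w+w&=f_2 &&\text{in }\Omega_s,\\
u&=0 &&\text{on }\Gamma_f,\\
u\circ X&=w_t &&\text{on }\Gamma_s,\\
(\sigma(u,p)\circ X)\,n&=\partial_\nu w &&\text{on }\Gamma_s,\\
[w(0),w_t(0),u(0)]&=[w_0,w_{01},u_0].
\end{aligned}
\right.
\end{equation}
The structure equation is that of \cite{GRV}. The two transmission conditions are the no-slip condition and the stress balance.

\section{Preliminaries}

All data are smooth. The functions $f_1$ and $u_0$ are given on the whole container, since the computed fluid domain may differ from the true one. A \emph{smooth solution} of \eqref{fsi} is one that is $C^\infty$ up to the boundary for $0\le t\le T$, and for which each $X(t,\cdot)$ is an orientation-preserving embedding of $\overline\Omega_s$ into $\Omega$.

\begin{lemma}\label{lem:ext}
The fields $u$ and $p$ of a smooth solution have smooth extensions to the ambient space, with compact support, such that $\dv u=0$ in $\Omega$.
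\end{lemma}

\begin{proof}
Take any smooth compactly supported extensions. The function $g=((\dv u)\circ X)\det\nabla X$ vanishes to infinite order on $\Gamma_s$. Its integral over $\Omega_s$ is zero, because $u=0$ on $\Gamma_f$. The Bogovski\u\i{} operator $\mathcal B$ of $\Omega_s$ is a linear right inverse of the divergence, bounded from the mean-zero functions in $H^k_0$ to $H^{k+1}_0$ for every $k$ \cite[Section III.3]{Ga}. Subtract from $u$ the field $(\nabla X\,\mathcal Bg/\det\nabla X)\circ X^{-1}$, extended by zero.
\end{proof}

We always use these extensions, and keep the notation $u,p$ for them.

\subsection{Shear flows}\label{sec:shear}
Our counterexamples are set in the periodic channel
\begin{equation}\label{channel}
\Omega=\T\times(-2,1),\qquad \Omega_s=\T\times(-1,0).
\end{equation}
Adding a periodic variable on which nothing depends gives the same examples for $d=3$. Suppose that $f_1=F_1(t,x_2)e_1$, that $f_2=F_2(t,y_2)e_1$, and that the initial data vanish. For $u=U(t,x_2)e_1$, $p=0$ and $w=W(t,y_2)e_1$, system \eqref{fsi} becomes the heat-wave system
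\begin{equation}\label{shear}
\left\{
\begin{aligned}
&U_t-\partial_2^2U=F_1\ \text{ in }(-2,-1)\cup(0,1),\qquad U=0\ \text{ at }-2\text{ and }1,\\
&W_{tt}-\partial_2^2W+W=F_2\ \text{ in }(-1,0),\\
&U=W_t,\quad \partial_2U=\partial_2W\ \text{ at }-1\text{ and }0 .
\end{aligned}
\right.
\end{equation}
This system generates a contraction semigroup on the energy space, by the Lumer--Phillips theorem; see \cite{AT,ZZ}. If the sources vanish near $t=0$, the solution is smooth in time with values in the domain of the generator. The equations then give smoothness in space. So \eqref{fsi} has a smooth solution for all such sources.

\begin{definition}
A \emph{sliding shear flow} is a smooth pair $(U,W)$ that vanishes for $t\le t_0$, for some $t_0>0$, and satisfies \eqref{shear} except possibly for the condition $U=W_t$ at $x_2=0$. Its slip and its shear stress are
\[
S(t)=U(t,0)-W_t(t,0),\qquad \tau(t)=\partial_2U(t,0)=\partial_2W(t,0).
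\]
It has \emph{slip length} $\lambda$ if it satisfies Navier's law $S=\lambda\tau$.
\end{definition}

\subsection{The half-Laplacian}
On $\T$ let $\Lambda e^{ikx}=|k|e^{ikx}$. For $g$ of mean zero write $|g|_r=\norm{\Lambda^rg}_{L^2(\T)}$. We let $\Lambda^{-1}$ annihilate constants, so that
\begin{equation}\label{log}
\Lambda^{-1}g(x)=-\frac1\pi\int_{-\pi}^{\pi}\log\Big|2\sin\frac{x-x'}2\Big|\,g(x')\,dx'.
\end{equation}
For $0<b<1$, let $k_b\ge0$ be the dilate of a fixed smooth even bump, supported in $[-b,b]$ and with mean $1$ on $\T$. Then $k_b\le C/b$, and \eqref{log} gives, uniformly in $b$,
\begin{equation}\label{bump}
\Lambda^{-1}k_b(x)=-2\log(|x|+b)+O(1),\qquad |x|\le\pi .
\end{equation}

\section{Neural Networks for the PDE system \eqref{fsi}}

As in \cite{GRV}, a single network represents all the unknowns.

\begin{definition}
A \emph{network} $(u_\theta,p_\theta,w_\theta)$ is a feedforward $\tanh$ network with parameters $\theta$, input $(t,x)$ and values in $\R^{2d+1}$. A periodic coordinate $x_j$ enters through $(\cos x_j,\sin x_j)$. We define $X_\theta$, $\Omega_f^\theta(t)$ and $n_\theta$ from $w_\theta$ as in Section~1.1. The network is \emph{admissible} if each $X_\theta(t,\cdot)$ is an orientation-preserving embedding of $\overline\Omega_s$ into $\Omega$.
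\end{definition}

Networks with one hidden layer are dense in $C^2([0,T]\times\overline\Omega)$ \cite[Theorem 4.1]{Pi}. The definitions and estimates of this section apply equally to any admissible smooth triple.

\subsection{Physics-Informed Neural Networks}
Write $Q_\theta=\{(t,x):0<t<T,\ x\in\Omega_f^\theta(t)\}$, $Q_s=(0,T)\times\Omega_s$, $\Sigma_f=(0,T)\times\Gamma_f$ and $\Sigma_s=(0,T)\times\Gamma_s$. With $\sigma_\theta=\sigma(u_\theta,p_\theta)$, the residuals are
\begin{align*}
\text{Interior:}\quad
&\cR_u=\partial_tu_\theta+(u_\theta\cdot\nabla)u_\theta-\dv\sigma_\theta-f_1,\quad \cR_{div}=\dv u_\theta &&\text{in }Q_\theta,\\
&\cR_w=\partial_{tt}w_\theta-\Delta w_\theta+w_\theta-f_2&&\text{in }Q_s,\\
\text{Boundary:}\quad&\cR_{BC}=u_\theta&&\text{on }\Sigma_f,\\
\text{Interface:}\quad&\cR_{IF1}=u_\theta\circ X_\theta-\partial_tw_\theta,\quad
\cR_{IF2}=(\sigma_\theta\circ X_\theta)n_\theta-\partial_\nu w_\theta&&\text{on }\Sigma_s,\\
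\text{Initial:}\quad&\cR_{IC1}=w_\theta(0)-w_0,\quad \cR_{IC2}=\partial_tw_\theta(0)-w_{01}&&\text{in }\Omega_s,\\
&\cR_{IC3}=u_\theta(0)-u_0&&\text{in }\Omega_f^\theta(0).
\end{align*}

\begin{definition}[Generalization Error]
We let $E_G(\theta)^2$ be the sum of $\norm{\cR_{IC1}}_{H^1(\Omega_s)}^2$ and the squared $L^2$ norms of the other eight residuals on their domains. We define $\widetilde E_G(\theta)^2$ in the same way, with the interface terms replaced by
\[
\int_{\Sigma_s}\Big(|\cR_{IF1}|^2+\frac{|\cR_{IF2}|^2}{|n_\theta|^2}\Big)|n_\theta| .
\]
\end{definition}

Thus $E_G$ corresponds to collocation points attached to the material. The variant $\widetilde E_G$ corresponds to points spread uniformly on the computed interface, with stresses measured per unit deformed area.

Let $\hat u=u_\theta-u$, $\hat p=p_\theta-p$ and $\hat w=w_\theta-w$. The squared error in the energy norm is
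\[
\cE(t)=\norm{\hat u(t)}_{L^2(\Omega_f^\theta(t))}^2+\norm{\hat w_t(t)}_{L^2(\Omega_s)}^2+\norm{\hat w(t)}_{H^1(\Omega_s)}^2 .
\]

\subsection{The error estimate}
Let $K$ be so large that $\mathcal C=\{y\notin\overline\Omega_s:\operatorname{dist}(y,\Gamma_s)<1/K\}$ is a smooth collar of $\Gamma_s$. We use two hypotheses.
\begin{itemize}
\item[\textbf{(H1)}] The norms $\norm{u_\theta}_{L^\infty(Q_\theta)}$, $\norm{p_\theta}_{L^2(Q_\theta)}$, $\norm{\sigma_\theta\nu}_{L^2(\Sigma_f)}$ and $\sup_t\norm{w_\theta(t)}_{W^{1,\infty}(\Gamma_s)}$ are at most $K$.
\item[\textbf{(H2)}] For each $t$, the map $X_\theta(t,\cdot)|_{\Gamma_s}$ has an injective extension $\Psi_t:\overline{\mathcal C}\to\overline{\Omega_f^\theta(t)}$ with
\begin{equation}\label{bilip}
K^{-1}|y-y'|\le|\Psi_t(y)-\Psi_t(y')|\le K|y-y'| .
\end{equation}
\end{itemize}
The next theorem answers \textbf{[Q1]}.

\begin{theorem}\label{thm:A}
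Let $d\in\{2,3\}$ and let $(u,p,w)$ be a smooth solution of \eqref{fsi} on $[0,T]$. Every admissible network that satisfies \textup{(H1)} and \textup{(H2)} obeys
\begin{equation}\label{est}
\sup_{0\le t\le T}\cE(t)+\norm{\D\hat u}_{L^2(Q_\theta)}^2\le C\big(E_G(\theta)+E_G(\theta)^2\big).
\end{equation}
The constant $C$ depends only on $K$, $T$, the geometry, the data and the exact solution. The same estimate holds with $\widetilde E_G$ in place of $E_G$.
\end{theorem}

\begin{remark}
Networks that approach a smooth extension of the solution in $C^2$ satisfy both hypotheses with a fixed $K$, and their generalization errors tend to zero. So for large $K$, minimizing $E_G$ under (H1) and (H2) over networks of increasing size is a convergent method.

If $\Gamma_s$ is a simple closed curve in $\R^2$, then (H2) follows from a bi-Lipschitz bound for $X_\theta(t,\cdot)|_{\Gamma_s}$ and a lower bound on the distance to the wall. Indeed, a bi-Lipschitz embedding of the circle extends to a bi-Lipschitz map of the plane, with a controlled constant \cite{Tu}.
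\end{remark}

We first estimate the effect of the error in the interface.

\begin{lemma}\label{lem:geo}
Assume \textup{(H1)}, fix $t$, and write $\sigma=\sigma(u,p)$.
\begin{enumerate}
\item[(a)] If $\phi$ is Lipschitz on $\overline\Omega$ and vanishes on $\Omega_f(t)$, then $\norm{\phi}_{L^2(\Omega_f^\theta(t))}\le C\operatorname{Lip}(\phi)\norm{\hat w}_{H^1(\Omega_s)}$.
\item[(b)] The function $\mathfrak g=(\sigma\circ X_\theta)n_\theta-(\sigma\circ X)n$ satisfies $\norm{\mathfrak g}_{H^{-1/2}(\Gamma_s)}\le C\norm{\hat w}_{H^1(\Omega_s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\in\Omega_f^\theta(t)$ and $\phi(x)\ne0$. Then $x\in X(\Omega_s)\setminus X_\theta(\overline\Omega_s)$, so $X$ and $X_\theta$ have degrees $1$ and $0$ at $x$. By homotopy invariance, $x=X(y)+s\hat w(y)$ for some $y\in\Gamma_s$ and $s\in[0,1]$. For any such representation, $|\phi(x)|\le\operatorname{Lip}(\phi)|\hat w(y)|$. By (H1), the Jacobian of $(s,y)\mapsto X(y)+s\hat w(y)$ is at most $C|\hat w(y)|$. The area formula gives
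\[
\norm{\phi}_{L^2(\Omega_f^\theta(t))}^2\le C\operatorname{Lip}(\phi)^2\int_{\Gamma_s}|\hat w|^3 .
\]
Since $|\hat w|\le C$ on $\Gamma_s$, the trace theorem proves (a).

(b) Let $P$ be the usual extension operator from $\Gamma_s$ to $\Omega_s$, defined in local charts by mollifying at a scale equal to the distance from the boundary. It is bounded from $H^{1/2}$ to $H^1$ and from $W^{1,\infty}$ to $W^{1,\infty}$, and it preserves smoothness. Put $Y=X+P(\hat w|_{\Gamma_s})$. Then
\[
Y=X_\theta\ \text{ on }\Gamma_s,\qquad |\nabla Y|\le C,\qquad \norm{Y-X}_{H^1(\Omega_s)}\le C\norm{\hat w}_{H^1(\Omega_s)} .
\]
For $\psi\in H^1(\Omega_s)$, the Piola identity gives
\[
\int_{\Gamma_s}(\sigma\circ X_\theta)n_\theta\cdot\psi=\int_{\Omega_s}(\sigma\circ Y)\cof\nabla Y:\nabla\psi+\det\nabla Y\,((\dv\sigma)\circ Y)\cdot\psi .
\]
Subtract the same identity for $X$. The gradients of $X$ and $Y$ are bounded, so the difference is at most $C\norm{Y-X}_{H^1}\norm{\psi}_{H^1}$.
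\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By (H2) we have $C^{-1}\le|n_\theta|\le C$, so $E_G$ and $\widetilde E_G$ are comparable. Write $E=E_G(\theta)$. The proof has three parts.

\medskip
\noindent\textbf{\underline{Part I:} The energy identity.}
Let $\mathcal F=u_t+(u\cdot\nabla)u-\dv\sigma-f_1$. This function is smooth on $[0,T]\times\overline\Omega$ and vanishes on $\Omega_f(t)$. With $\hat\sigma=\sigma(\hat u,\hat p)$, the errors satisfy
\begin{align}
\hat u_t+(u_\theta\cdot\nabla)\hat u+(\hat u\cdot\nabla)u-\dv\hat\sigma&=\cR_u-\mathcal F,\qquad \dv\hat u=\cR_{div}&&\text{in }Q_\theta,\label{erru}\\
\hat w_{tt}-\Delta\hat w+\hat w&=\cR_w&&\text{in }Q_s.\label{errw}
\end{align}
Define $m=u\circ X_\theta-u\circ X$ on all of $Q_s$, and $v=\hat u\circ X_\theta$ on $\Sigma_s$. The transmission conditions give
\begin{equation}\label{errif}
v=\hat w_t+\cR_{IF1}-m,\qquad (\hat\sigma\circ X_\theta)n_\theta=\partial_\nu\hat w+\cR_{IF2}-\mathfrak g\qquad\text{on }\Sigma_s .
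\end{equation}

Multiply \eqref{erru} by $\hat u$ and \eqref{errw} by $\hat w_t$, and integrate by parts. The computed interface moves with velocity $\partial_tw_\theta$, and $-n_\theta$ points out of the fluid. Hence the transport theorem and the convection term together contribute $\frac12\int_{\Gamma_s}|v|^2n_\theta\cdot\cR_{IF1}$ at the interface. By \eqref{errif}, the stresses contribute the integral of
\[
\partial_\nu\hat w\cdot\hat w_t-(\hat\sigma\circ X_\theta)n_\theta\cdot v=\partial_\nu\hat w\cdot(m-\cR_{IF1})+(\mathfrak g-\cR_{IF2})\cdot v .
\]
We obtain
\begin{equation}\label{id}
\frac12\cE'+2\norm{\D\hat u}^2_{L^2(\Omega_f^\theta(t))}=I_1+I_2+\int_{\Gamma_s}\mathfrak g\cdot v+\int_{\Gamma_s}\partial_\nu\hat w\cdot m-\int_{\Gamma_s}\partial_\nu\hat w\cdot\cR_{IF1},
\end{equation}
where
\begin{align*}
I_1&=\int_{\Omega_f^\theta(t)}\big(\cR_u-\mathcal F-(\hat u\cdot\nabla)u\big)\cdot\hat u+\int_{\Omega_s}\cR_w\cdot\hat w_t,\\
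I_2&=\int_{\Omega_f^\theta(t)}\big(\hat p+\tfrac12|\hat u|^2\big)\cR_{div}
+\int_{\Gamma_f}\big(\hat\sigma\nu-\tfrac12|\hat u|^2\nu\big)\cdot\cR_{BC}
+\int_{\Gamma_s}\big(\tfrac12|v|^2n_\theta\cdot\cR_{IF1}-v\cdot\cR_{IF2}\big).
\end{align*}

\medskip
\noindent\textbf{\underline{Part II:} The right-hand side.}
Lemma~\ref{lem:geo}(a), applied to $\mathcal F$, and hypothesis (H1) give
\begin{equation}\label{I12}
|I_1|\le C\cE+\norm{\cR_u(t)}_{L^2}^2+\norm{\cR_w(t)}_{L^2}^2,\qquad\int_0^T|I_2|\,dt\le CE .
\end{equation}
By Lemma~\ref{lem:geo}(b), and by Lemma~\ref{lem:korn} in the Appendix, which uses (H2),
\begin{equation}\label{gv}
\Big|\int_{\Gamma_s}\mathfrak g\cdot v\Big|\le C\norm{\hat w}_{H^1(\Omega_s)}\norm{v}_{H^{1/2}(\Gamma_s)}\le\norm{\D\hat u}_{L^2(\Omega_f^\theta(t))}^2+C\cE .
\end{equation}

We turn to the term with $m$. We have $\nabla m=(\nabla u\circ X_\theta)\nabla\hat w+(\nabla u\circ X_\theta-\nabla u\circ X)\nabla X$, and a similar formula for $m_t$. Thus, with no assumption on the network,
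\[
|m|\le C|\hat w|,\qquad|\nabla m|\le C(|\hat w|+|\nabla\hat w|),\qquad|m_t|\le C(|\hat w|+|\hat w_t|).
\]
Testing \eqref{errw} with $m$ therefore yields
\begin{equation}\label{wm}
\begin{aligned}
\int_{\Gamma_s}\partial_\nu\hat w\cdot m-\frac d{dt}\int_{\Omega_s}\hat w_t\cdot m
&=\int_{\Omega_s}\big(\nabla\hat w:\nabla m-\hat w_t\cdot m_t+(\hat w-\cR_w)\cdot m\big)\\
&\le C\cE+\norm{\cR_w(t)}_{L^2}^2 .
\end{aligned}
\end{equation}

For the last term of \eqref{id} we use the Rellich multiplier, as in \cite{LLT}. Let $k$ be a smooth field on $\overline\Omega_s$ with $k=\nu$ on $\Gamma_s$, and put $\cE^*=\sup_t\cE(t)$. Multiplying \eqref{errw} by $2(k\cdot\nabla)\hat w$ and integrating over $Q_s$ gives
\[
\int_{\Sigma_s}\big(|\partial_\nu\hat w|^2+|\hat w_t|^2-|\nabla_\Gamma\hat w|^2\big)\le C(\cE^*+E^2).
\]
The tangential gradient is bounded by (H1). Hence
\begin{equation}\label{rel}
\int_{\Sigma_s}|\partial_\nu\hat w|\,|\cR_{IF1}|\le C\big(1+\sqrt{\cE^*}+E\big)E .
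\end{equation}

\medskip
\noindent\textbf{\underline{Part III:} Conclusion.}
For a large constant $C_0$, the function
\[
\mathcal H=\frac12\cE-\int_{\Omega_s}\hat w_t\cdot m+C_0\norm{\hat w}_{L^2(\Omega_s)}^2
\]
satisfies $\frac14\cE\le\mathcal H\le C\cE$. The time derivative of its last term is at most $C\cE$. Lemma~\ref{lem:geo}(a), applied to the difference between $u_0$ and the extension $u(0)$, shows that $\cE(0)\le CE^2$. Combining \eqref{id}--\eqref{rel}, we find
\[
\mathcal H(t)+\int_0^t\norm{\D\hat u}_{L^2}^2\le C\int_0^t\mathcal H+C\big(E+E^2+E\sqrt{\cE^*}\big).
\]
By Gr\"onwall's inequality, the left-hand side of \eqref{est} is at most $C(E+E^2+E\sqrt{\cE^*})$. Young's inequality absorbs the last term.
\end{proof}

\section{Loss of the no-slip condition}

We now address \textbf{[Q2]} in the channel \eqref{channel}. The surface wave will be described by a function $\rho$ on $\T$, the amount of material per unit length of interface within one wavelength. Given $A\ge2$, $C_1\ge1$ and an integer $N\ge1$, we call $\rho$ a \emph{profile} if it is smooth and even, has mean $1$, and satisfies
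\begin{equation}\label{prof}
\frac1{2A}\le\rho\le e^{C_1N},\qquad |x|\rho(x)\le C_1\quad\text{for }|x|\le\pi .
\end{equation}
Constants in this section may depend on $A$, $C_1$, $T$, the given shear flow and its slip length. They do not depend on $N$ or on the parameters $\varepsilon$ and $s$ below.

The first lemma gives an approximate solution of the equation to which the no-slip condition will reduce.

\begin{lemma}\label{lem:prof}
Let $A\ge2$. For all small $\varepsilon>0$ there is a smooth even function $\rho$ on $\T$, of mean $1$, such that $1/(2A)\le\rho\le e^{C/\varepsilon}$, $|x|\rho(x)\le C$ for $|x|\le\pi$, and
\begin{equation}\label{profeq}
\Big\lVert\frac1\rho-A+\varepsilon\Lambda^{-1}\rho\Big\rVert_{L^\infty(\T)}\le C\sqrt\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\kappa_0=1-\frac1A,\qquad b=\exp\Big(-\frac A{2\kappa_0\varepsilon}\Big),\qquad \ell=\Lambda^{-1}k_b,\qquad V=A+\sqrt\varepsilon-\varepsilon\kappa_0\ell .
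\]
By \eqref{bump}, $-C\varepsilon\le\varepsilon\kappa_0\ell\le A+C\varepsilon$ everywhere, and $\varepsilon\kappa_0\ell=A+O(\varepsilon)$ on $[-b,b]$. For small $\varepsilon$ it follows that
\[
\tfrac12\sqrt\varepsilon\le V\le2A\ \text{ on }\T,\qquad V\le2\sqrt\varepsilon\ \text{ on }[-b,b].
\]
Also by \eqref{bump}, $V=A+O(\sqrt\varepsilon)$ for $\varepsilon\le|x|\le\pi$. Hence $|x|/V\le C$, and the mean of $1/V$ is $1/A+O(\sqrt\varepsilon)$. Define
\[
\rho=\frac1V+\kappa k_b ,
\]
where $\kappa=\kappa_0+O(\sqrt\varepsilon)>0$ is chosen to make the mean equal to $1$. The pointwise bounds on $\rho$ follow.

The functions $1/\rho$ and $V$ agree outside $[-b,b]$, and both lie in $(0,2\sqrt\varepsilon]$ on that interval. So $1/\rho=A-\varepsilon\kappa_0\ell+O(\sqrt\varepsilon)$. By \eqref{log}, $|\Lambda^{-1}(1/V)|\le C/\sqrt\varepsilon$. Since $\varepsilon|\ell|\le C$, we get $\varepsilon\Lambda^{-1}\rho=\varepsilon\kappa_0\ell+O(\sqrt\varepsilon)$. Adding the two expansions proves \eqref{profeq}.
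\end{proof}

For a profile $\rho$, let $F$ be the inverse of $x\mapsto\int_0^x\rho$. Set
\[
h(\xi)=F(\xi)-\xi,\qquad\varphi=\Lambda h,\qquad F_s(\xi)=\xi+sh(\xi)\quad(0\le s\le1).
\]
The functions $h$ and $\varphi$ are odd and periodic, and $F'=1/(\rho\circ F)$. Thus $|h|\le\pi$, $|h'|\le2A$ and $\norm{\varphi}_{L^2}=\norm{h'}_{L^2}\le C$. Each $F_s$ is a diffeomorphism of $\T$ that maps $[0,\pi]$ onto itself. Define odd functions $\mu_s$ and $q_s$ by
\begin{equation}\label{mu}
(\mu_s\circ F_s)\,F_s'=s\varphi,\qquad q_s=\Lambda^{-1}\mu_s .
\end{equation}
The function $\mu_s$ describes the elastic force of the wave per unit deformed length, and it may be exponentially large. The next lemma shows that the velocity it induces in the fluid is nevertheless controlled.

\begin{lemma}\label{lem:odd}
For every profile and every $s\in[0,1]$,
\[
\norm{q_s}_{L^\infty}+|q_s|_{1/2}\le C,\qquad|\partial_sq_s|_{-1/2}\le C\sqrt N,\qquad\norm{\Lambda^{-1}\rho}_{L^\infty}+|\Lambda^{-1}\rho|_{1/2}^2\le CN .
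\]
\end{lemma}

\begin{proof}
The second condition in \eqref{prof} says that $F\le C_1F'$ on $[0,\pi]$. Taking convex combinations with the identity, we get $F_s\le CF_s'$ there. Hence
\[
\int_0^\pi x\,\mu_s(x)^2\,dx=s^2\int_0^\pi\frac{F_s}{F_s'}\,\varphi^2\,d\xi\le C .
\]
For distinct $x,x'\in(0,\pi)$ we have
\[
1\le\frac{\sin((x+x')/2)}{|\sin((x-x')/2)|}\le\frac{x+x'}{|x-x'|}.
\]
Since $\mu_s$ is odd, \eqref{log} and the Cauchy--Schwarz inequality give
\[
|q_s(x)|\le\frac1\pi\int_0^\pi\log\frac{x+x'}{|x-x'|}\,|\mu_s(x')|\,dx'\le C\Big(\int_0^\infty\log^2\frac{1+r}{|1-r|}\,\frac{dr}r\Big)^{1/2}\le C .
\]
Consequently $|q_s|_{1/2}^2=\int q_s\mu_s\le C\norm{\varphi}_{L^1}\le C$.

Next put $M=e^{C_1N}$, so that $1/F_s'\le M$. Split a smooth mean-zero function $k$ at frequency $M$. The low-frequency part is bounded by $C\sqrt{\log M}\,|k|_{1/2}$. The high-frequency part has $L^2$ norm at most $M^{-1/2}|k|_{1/2}$. It follows that
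\[
\norm{k\circ F_s}_{L^2}\le C\sqrt N\,|k|_{1/2}.
\]
For a smooth $\psi$ of mean zero and $k=\Lambda^{-1}\psi$, we have $\int q_s\psi=s\int\varphi\,(k\circ F_s)$. Since $|k|_{1/2}\le|k'|_{1/2}=|\psi|_{1/2}$,
\[
\Big|\int\partial_sq_s\,\psi\Big|=\Big|\int\varphi\,\big(k\circ F_s+sh\,(k'\circ F_s)\big)\Big|\le C\sqrt N\,|\psi|_{1/2}.
\]

Finally, split the integral \eqref{log} for $\Lambda^{-1}\rho$ at distance $1/M$ from $x$. Using $\rho\le M$ on the inner part and $\int\rho=2\pi$ on the outer part, we get $|\Lambda^{-1}\rho|\le CN$. Then $|\Lambda^{-1}\rho|_{1/2}^2=\int\rho\,\Lambda^{-1}\rho\le CN$.
\end{proof}

We can now state our second main result. The residuals refer to problem \eqref{fsi}, with its no-slip condition, for the sources of the given flow and zero initial data.

\begin{theorem}\label{thm:B}
Let $(U,W)$ be a sliding shear flow. For all large $N$ there is an admissible smooth triple $(u_N,p_N,w_N)$ with the following properties.
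\begin{enumerate}
\item[(i)] Each $X_N(t,\cdot)$ is a diffeomorphism of $\overline\Omega_s$ onto itself. Hypotheses \textup{(H1)} and \textup{(H2)} hold with $K$ independent of $N$, except for the lower bound in \eqref{bilip}.
\item[(ii)] The residuals $\cR_{div}$, $\cR_{BC}$, $\cR_{IF2}$, $\cR_{IC1}$, $\cR_{IC2}$ and $\cR_{IC3}$ vanish identically.
\item[(iii)] Uniformly in $t\in[0,T]$,
\begin{align*}
\norm{\cR_u}_{L^2}+\norm{\cR_w}_{L^2}&\le CN^{-1/2},\\
\norm{u_N-Ue_1}_{L^2}+\norm{\partial_tw_N-W_te_1}_{L^2}+\norm{w_N-We_1}_{H^1}&\le CN^{-1/2}.
\end{align*}
\end{enumerate}
The no-slip residual can be made small in two ways.
\begin{enumerate}
\item[(a)] If the flow has slip length $\lambda\in(0,\infty)$, the triples can be chosen so that
\[
\norm{\cR_{IF1}}_{L^\infty(\Sigma_s)}\le CN^{-1/2},\qquad\text{and hence}\qquad E_G+\widetilde E_G\le CN^{-1/2}.
\]
\item[(b)] For any sliding shear flow, they can be chosen so that $\widetilde E_G\le CN^{-1/2}$ and $|n_N|\ge1/(CN)$.
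\end{enumerate}
The same conclusions hold for admissible networks, with two changes. The interface lies within $1/N$ of $\Gamma_s$, and the residuals in \textup{(ii)} are uniformly bounded by $1/N$.
\end{theorem}

\begin{proof}
Choose $A\ge2$ with $\sup|S|\le(A-1)/2$, and set
\[
c(t)=-\frac{S(t)}{A-1},\qquad\gamma=\sqrt{1-c^2},\qquad\beta(t)=\int_0^tc,\qquad a(t)=\beta(t)+W(t,0).
\]
The wave will travel along the material with speed $c$. Note that $|c|\le\frac12$ and $S-c=-cA$. Let $s(t)\in[0,1]$ be smooth, with $s=0$ near $t=0$ and $s=1$ for $t\ge t_0$. Then
\begin{equation}\label{switch}
s(t)=1\quad\text{whenever }c(t)\ne0\text{ or }\tau(t)\ne0 .
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac13,\frac13]$, and supported in $[-\frac23,\frac23]$. In the first two parts of the proof, $\rho$ is an arbitrary profile.

\medskip
\noindent\textbf{\underline{Part I:} The structure.}
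Let $Z(\xi,\eta)=(e^{\eta\Lambda}h)(\xi)$ be the harmonic extension of $h$ to $\eta\le0$. By Parseval's identity,
\begin{equation}\label{Z}
\int_{-\infty}^0\int_\T\big(|Z|^2+|\nabla Z|^2+\eta^2|\nabla^2Z|^2\big)\,d\xi\,d\eta\le C|h|_{1/2}^2\le C .
\end{equation}
With $\xi=N(y_1-\beta(t))$ and $\eta=N\gamma(t)y_2$, define
\[
\zeta=\frac1NZ(\xi,\eta),\qquad w_N=\big(W+s(t)\chi(y_2)\zeta\big)e_1 .
\]
Direct differentiation gives
\begin{align*}
\zeta_t&=-cZ_\xi+\gamma'y_2Z_\eta,\\
\zeta_{tt}&=-c'Z_\xi+\gamma''y_2Z_\eta+N\big(c^2Z_{\xi\xi}-2c\gamma'y_2Z_{\xi\eta}+\gamma'^2y_2^2Z_{\eta\eta}\big),\\
\Delta\zeta&=N(Z_{\xi\xi}+\gamma^2Z_{\eta\eta})=Nc^2Z_{\xi\xi}.
\end{align*}
The terms $Nc^2Z_{\xi\xi}$ cancel in $\zeta_{tt}-\Delta\zeta$, and $N|y_2|\le2|\eta|$. So $\cR_w$, the difference $w_N-We_1$, and the first derivatives of this difference are all bounded pointwise by $C(|Z|+|\nabla Z|+|\eta||\nabla^2Z|)$. Since $dy_2=d\eta/(N\gamma)$, estimate \eqref{Z} proves the bounds in (iii) for the structure.

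The map $X_N$ preserves $y_2$. Its first component has derivative $1-s\chi+s\chi(1+Z_\xi)$ with respect to $y_1$. This is positive, because $1+Z_\xi$ is the Poisson integral of $F'>0$. Hence $X_N(t,\cdot)$ is an orientation-preserving diffeomorphism of $\overline\Omega_s$. On the face $y_2=0$ we have, using \eqref{switch} in the last formula,
\begin{equation}\label{face}
\begin{gathered}
X_N=\Big(a+\frac{F_s(\xi)}N,\,0\Big),\qquad n_N=F_s'(\xi)e_2,\qquad\partial_\nu w_N=\big(\tau+\gamma s\varphi(\xi)\big)e_1,\\
\partial_tw_N=\Big(W_t(t,0)+c\,(1-F'(\xi))+\frac{s'h(\xi)}N\Big)e_1 .
\end{gathered}
\end{equation}

\medskip
\noindent\textbf{\underline{Part II:} The fluid.}
In the lower layer we take $u_N=Ue_1$ and $p_N=0$. All residuals vanish there and on the lower face. In the upper layer $\T\times(0,1)$ we add two correctors.

The first corrector carries the stress of the wave. Put
\[
g(t,x)=-\frac1{2N}\big(\tau(t)\Lambda^{-1}\rho(x)+\gamma(t)q_{s(t)}(x)\big),\qquad g_N(t,x_1)=g\big(t,N(x_1-a(t))\big),
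\]
and let $\mathcal D=\partial_t+a'\partial_1$. Rescaling by $N$ multiplies $|\cdot|_r$ by $N^r$. Lemma~\ref{lem:odd} therefore gives
\begin{equation}\label{gN}
\norm{g_N}_{L^\infty}+|g_N|_{1/2}\le C,\qquad|g_N|_{-1/2}+|\mathcal Dg_N|_{-1/2}\le\frac CN .
\end{equation}
Let $G=e^{-x_2\Lambda}g_N$, and define
\[
v=(\partial_2,-\partial_1)\big(\chi(x_2)\,x_2G\big),\qquad p_v=-2\chi(x_2)\,\partial_1G .
\]
Then $\dv v=0$. For $x_2<\frac13$ we have $v=(G+x_2\partial_2G,-x_2\partial_1G)$ and $\Delta v=\nabla p_v$. The function $g_N$ has only frequencies $|k|\ge N$. Hence $\dv\sigma(v,p_v)=O(e^{-N/4})$ in the whole layer. At $x_2=0$,
\begin{equation}\label{vtrace}
v=g_Ne_1,\qquad\sigma(v,p_v)e_2=-2(\Lambda g_N)e_1 .
\end{equation}
The bound $|G|+x_2|\nabla G|\le C\norm{g_N}_{L^\infty}$, Parseval's identity and \eqref{gN} give
\begin{equation}\label{v}
\norm v_{L^\infty}+\norm{\nabla v}_{L^2}+\norm{p_v}_{L^2}\le C,\qquad\norm v_{L^2}+\norm{\mathcal Dv}_{L^2}\le\frac CN .
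\end{equation}

The convection of $v$ need not be small in $L^2$, and the second corrector removes it. Let $B=(U-a')e_1+v$. For each $t$, solve the stationary Stokes problem
\[
\dv\sigma(z,p_z)=(B\cdot\nabla)v,\quad\dv z=0,\qquad\sigma(z,p_z)e_2=0\ \text{ at }x_2=0,\qquad z=0\ \text{ at }x_2=1 .
\]
It has a unique solution, by Korn's inequality and the Lax--Milgram lemma. The two boundary conditions are imposed on disjoint smooth curves. By Stokes regularity \cite[Chapter IV]{BF}, the solution is smooth, also in $t$, and
\[
\norm z_{H^2}+\norm{p_z}_{H^1}\le C\norm{(B\cdot\nabla)v}_{L^2}\le C .
\]
The field $B$ is divergence-free and tangent to both boundaries. So $\int(B\cdot\nabla)v\cdot\psi=-\int v\otimes B:\nabla\psi$ for $\psi\in H^1$. The Stokes problem commutes with $\mathcal D$, and $\mathcal DB=\mathcal Dv+O(1)$. The energy estimate and \eqref{v} now yield
\begin{equation}\label{z}
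\norm z_{H^1}+\norm{\mathcal Dz}_{H^1}\le C\big(\norm{v\otimes B}_{L^2}+\norm{\mathcal D(v\otimes B)}_{L^2}\big)\le\frac CN .
\end{equation}
By Agmon's inequality in two dimensions,
\begin{equation}\label{zinf}
\norm z_{L^\infty}\le C\norm z_{L^2}^{1/2}\norm z_{H^2}^{1/2}\le CN^{-1/2}.
\end{equation}

Set $u_N=Ue_1+v+z$ and $p_N=p_v+p_z$. The momentum residual is
\[
\cR_u=\mathcal Dv+v_2\,\partial_2U\,e_1+\mathcal Dz+\big((u_N-a'e_1)\cdot\nabla\big)z+(z\cdot\nabla)(Ue_1+v)-\dv\sigma(v,p_v).
\]
Estimates \eqref{v}--\eqref{zinf} complete the proof of (iii). They also give (H1), together with \eqref{face} and the $H^2\times H^1$ bound on $(z,p_z)$. For (H2), take $\Psi_t(y)=X_N(t,y_1,0)+y_2e_2$ on the upper part of the collar, and a translation on the lower part. This proves (i).

Clearly $\cR_{div}=0$ and $\cR_{BC}=0$. The initial residuals vanish, because $s=\tau=0$ near $t=0$. To check the stress balance, write $x=N(x_1-a)$. By \eqref{vtrace}, on $x_2=0$,
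\[
\sigma(u_N,p_N)e_2=\big(\tau-2N\Lambda g(t,x)\big)e_1=\big(\tau\rho(x)+\gamma\mu_s(x)\big)e_1 .
\]
At the point $X_N(t,y_1,0)$ we have $x=F_s(\xi)$. Multiplying by $F_s'(\xi)$ and using \eqref{mu} and \eqref{switch}, we obtain $(\tau+\gamma s\varphi(\xi))e_1$. By \eqref{face} this equals $\partial_\nu w_N$, which proves (ii).

\medskip
\noindent\textbf{\underline{Part III:} The no-slip residual.}
Combine \eqref{face}, \eqref{vtrace}, \eqref{zinf} and the uniform bound on $q_s$. Since $S-c=-cA$, we get on the upper face
\begin{equation}\label{kin}
\cR_{IF1}=\Big[c\Big(\frac1{\rho(x)}-A\Big)-\frac\tau{2N}\Lambda^{-1}\rho(x)\Big]e_1+O(N^{-1/2}),\qquad x=F_s(\xi),
\end{equation}
with a uniform remainder.

For (a), put $\varepsilon=(A-1)/(2\lambda N)$ and take $\rho$ from Lemma~\ref{lem:prof}. It is a profile with $C_1$ independent of $N$. Navier's law gives $-\tau/(2N)=c\varepsilon$. The bracket in \eqref{kin} is therefore $c\,(1/\rho-A+\varepsilon\Lambda^{-1}\rho)$, which is $O(N^{-1/2})$ by \eqref{profeq}. Since $|n_N|\le2A$, both generalization errors are $O(N^{-1/2})$.

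For (b), take $\rho=1/A+(1-1/A)k_{1/N}$. This is a profile with $\rho\le CN$, so $|n_N|\ge1/(CN)$. By \eqref{bump}, the second term in the bracket is $O(N^{-1}\log N)$. The first term is bounded, and it vanishes unless $|x|\le1/N$ modulo $2\pi$. The corresponding part of the deformed interface has length $2/N$. Hence $\int_{\Gamma_s}|\cR_{IF1}|^2|n_N|\le C/N$.

It remains to pass to networks. Fix $N$, extend the triple smoothly to $[0,T]\times\overline\Omega$, and approximate it in $C^2$ by networks. Admissibility is stable under small $C^1$ perturbations. The computed faces are graphs over $\T$, so their vertical translates again define $\Psi_t$. For fixed $N$, the function $|n_N|$ is bounded below, and all the norms in the statement are continuous under $C^2$ convergence. A sufficiently close network has the required properties.
\end{proof}

The following consequence answers \textbf{[Q2]}.

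\begin{corollary}\label{cor}
Let $T>0$, and consider the periodic channel in dimension two or three.
\begin{enumerate}
\item[(a)] There are smooth data for which \eqref{fsi} has a smooth solution, and admissible networks $\theta_N$ satisfying \textup{(H1)} with a fixed $K$, such that
\[
E_G(\theta_N)+\widetilde E_G(\theta_N)+\norm{\cR_{IF1}}_{L^\infty(\Sigma_s)}+\norm{\cR_{IF2}}_{L^\infty(\Sigma_s)}\to0,\qquad\liminf_{N\to\infty}\int_0^T\cE\,dt>0 .
\]
\item[(b)] Let all the data be zero. For each $M>0$ there are admissible networks, satisfying \textup{(H1)} with a fixed $K$, such that $\widetilde E_G(\theta_N)\to0$ and $\int_0^T\cE\,dt\ge M$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\lambda>0$ and a smooth $\tau\not\equiv0$ that vanishes near $t=0$. Put $W=\tau y_2\chi(y_2)$. Put $U=\tau(\lambda+x_2)\chi(x_2)$ in the upper layer and $U=0$ in the lower one. Define the sources by \eqref{shear}. Then $(U,W)$ has slip length $\lambda$. The smooth solution of \eqref{fsi} given by Section~\ref{sec:shear} does not slip, so it differs from $(U,W)$. Apply Theorem~\ref{thm:B}(a).

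(b) Take a smooth $\tau\not\equiv0$ that vanishes for $t\le\max(T/2,T-\frac12)$. Solve the heat equation in the upper layer and the wave equation in the solid, with zero sources and initial data, $U(t,1)=0$, and Neumann datum $\tau$ at $x_2=0$. The wave does not reach the lower face by time $T$, so we may take $U=0$ in the lower layer. This is a nonzero sliding shear flow with zero data. Apply Theorem~\ref{thm:B}(b) to a large multiple of it.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:B}(a) the interface residuals are uniformly small, so no choice of collocation points on the interface detects the slip. The compression needed there is exponential in $N$. In part (b) it is only of order $N$.

The construction uses the flat interface and the wave operator in \eqref{fsi}, whose energy does not forbid strong compression. It produces minimizing sequences of the loss. We do not claim that a particular optimizer finds them.
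\end{remark}

\section{Appendix}

We prove the trace estimate used in \eqref{gv}. The argument is the proof of Korn's inequality by Kondratiev and Oleinik \cite{KO}. We include it to show that the constant is uniform.

\begin{lemma}\label{lem:korn}
Assume \textup{(H2)}. Every smooth vector field $\phi$ on $\overline{\Omega_f^\theta(t)}$ satisfies
\[
\norm{\phi\circ X_\theta}_{H^{1/2}(\Gamma_s)}\le C\big(\norm{\D\phi}_{L^2(\Omega_f^\theta(t))}+\norm\phi_{L^2(\Omega_f^\theta(t))}\big),
\]
where $C$ depends only on $K$, $\Omega$ and $\Omega_s$.
\end{lemma}

\begin{proof}
Let $O=\Psi_t(\mathcal C)$ and $\delta=\operatorname{dist}(\cdot,\partial O)$. By invariance of domain, $O$ is open and $\partial O=\Psi_t(\partial\mathcal C)$. Unmarked norms are in $L^2(O)$. We use two inequalities:
\begin{equation}\label{hardy}
\norm g\le C\big(\norm{\delta\nabla g}+\norm{\delta g}\big)\ \text{ for }g\in H^1_{loc}(O),\qquad\norm{\delta\nabla g}\le2\norm g\ \text{ for harmonic }g .
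\end{equation}
The first is Hardy's inequality in the smooth set $\mathcal C$, carried over to $O$ by \eqref{bilip}. The second follows by testing $\Delta g=0$ with $(\delta-r)_+^2g$ and letting $r\downarrow0$.

Write $\phi=\phi_0+\phi_1$, with $\phi_0\in H^1_0(O)$ and $\phi_1$ harmonic. Since $\Delta\phi_0=\dv(2\D\phi-(\operatorname{tr}\D\phi)I)$ and $O\subset\Omega$, we have $\norm{\phi_0}_{H^1(O)}\le C\norm{\D\phi}$. Each second derivative of $\phi_1$ is a linear combination of first derivatives of $\D\phi_1$, whose entries are harmonic. So \eqref{hardy} gives
\[
\norm{\nabla\phi_1}\le C\big(\norm{\delta\nabla\D\phi_1}+\norm{\delta\nabla\phi_1}\big)\le C\big(\norm{\D\phi_1}+\norm{\phi_1}\big).
\]
Hence $\norm\phi_{H^1(O)}\le C(\norm{\D\phi}+\norm\phi)$. The trace theorem in $\mathcal C$, applied to $\phi\circ\Psi_t$, completes the proof.
\end{proof}

\end{document}
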